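# Nonlinear MCMC with Eight Particles: Ill-Conditioned Sampling in Polynomial Time and Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a constant number of interacting particles can carry a full preconditioner for a smooth log-concave posterior in any dimension. The particles are placed by solving a randomly tilted convex program, and the preconditioner is a Hessian averaged over the parallelepiped that they span. Three particles determine the covariance of any smooth convex body up to a factor poly$(d)$, and eight do so in a way that can be computed. As a consequence, a target whose conditioning and smoothness are bounded by $\kappa$ can be sampled to accuracy $\varepsilon$ in time poly$(d,\log(\kappa/\varepsilon))$ with $O(d\log(d\kappa/\varepsilon))$ bits of memory. Earlier guarantees need either time polynomial in $\kappa$ or memory quadratic in $d$.

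## 1 Introduction

A Bayesian model reports its uncertainty by averaging predictions over a posterior $\pi\propto e^{-V}$ on $\mathbb R^d$, and this average is usually computed by Markov chain Monte Carlo (MCMC). Posteriors are often very anisotropic, so a chain with isotropic steps is slow. The standard remedy is to learn a $d\times d$ preconditioner, which large models cannot afford to store.

Nonlinear MCMC [1, 2] suggests another route, in which a population of auxiliary particles supplies global information to the primary chain. To bound the memory, Vuckovic [1] fixes the population size $N$ and pays with an $O(1/N)$ bias bound. His largest experiment has $N=10$ and $d\approx10^7$, and shows no gain in accuracy over a diagonally preconditioned linear chain. He leaves open how the auxiliary distribution should be chosen in high dimension. Behind this is a basic question: *can a population whose size does not grow with $d$ carry enough global information to change the complexity of sampling?*

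Counting suggests that it cannot, because a preconditioner has about $d^2/2$ parameters and the population has $Nd$. However, the particles can record *where to evaluate $V$* so that the preconditioner can be recomputed on demand. We show that a constant number of them is always enough for this when the target is smooth and log-concave.

### 1.1 Contributions

- We give a sampler for smooth log-concave targets whose time is polynomial in $d$ and $\log\kappa$ and whose memory is that of a constant number of particles (Theorem 1).
- We prove that the covariance of any smooth convex body is determined, up to poly$(d)$, by a Hessian averaged over a single parallelogram (Theorem 2). The estimate is affine invariant and involves no smoothness constant.
- We show that dependence between the particles is essential. With independent draws from the target, the same averaged Hessian can be singular for $N$ as large as a constant times $\log d$ (Section 4.1).

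### 1.2 Background

**Log-concave sampling.** Langevin-type chains store $O(d)$ numbers, but their guarantees are polynomial in the condition number [3]. Logarithmic dependence is obtained by rounding the target [4, 5, 6], which stores a full matrix. To our knowledge, no earlier sampler for general smooth log-concave targets combines polynomial time in $d$ and $\log\kappa$ with subquadratic memory.

**Ensembles and local metrics.** Affine-invariant ensemble samplers [7, 8] need at least $d+1$ particles, since their moves stay in the affine hull of the population. Smaller ensembles are regularized with a fixed matrix [9], which gives up the invariance. Riemannian methods [10] use a local metric, such as the Hessian at one point. For a general convex potential this Hessian can be nearly singular at most points and enormous at the others.

**Memory-bounded algorithms.** Woodworth and Srebro [11] asked about the analogous trade-off for nonsmooth convex optimization, where polynomial query lower bounds are known [12, 13]. Much stronger lower bounds hold for feasibility problems with a separation oracle [14, 15]. Our algorithm evaluates one fixed smooth function, so those bounds do not apply.

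The closest precursor of our idea is a remark of Blanchard [14, §3.1]. He notes that a low-dimensional section of a cube can expose all its facets, and that one well-chosen point can give access to all the pieces of a Nemirovski function. We also rely on the fact that linear algebra on an implicitly given matrix needs only linear space [16, 17].

**Analytic tools.** Our main estimate integrates a Poisson bracket by parts, a device familiar from compensated compactness [18]. Lemma 7 is a Gaussian form of the smoothing used in velocity averaging [19].

### 1.3 Common Notation

We write $\mathbb B$ for the Euclidean unit ball, $\|\cdot\|$ for the operator norm, and $\|\mu-\nu\|_{tv}=\sup_{|\varphi|\le1}|\mu(\varphi)-\nu(\varphi)|$. The letter $C$ denotes an absolute constant and poly a polynomial with absolute coefficients. Both may change from line to line.

The *gauge* of a convex body $\mathcal C$ about an interior point $o$ is $p(x)=\inf\{t>0:x-o\in t(\mathcal C-o)\}$. The centroid and covariance of $\mathcal C$ are those of its uniform distribution. A point and a matrix $(o,T)$ form a *$\Delta$-frame* for $\mathcal C$ if
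$$o+T\mathbb B\subset\mathcal C\subset o+\Delta T\mathbb B .$$

## 2 Nonlinear MCMC with Section Interactions

The shape of a log-concave density is governed by a sublevel set of its potential. We therefore describe the interaction for a convex body $\mathcal C$ with $C^3$ boundary. Let $p$ be its gauge about $o$, and put
$$f=(1+p^4)^{1/4}.\tag{1}$$
This function is convex. It is $C^3$, also at $o$, because $p^4$ is homogeneous of degree four about $o$.

### 2.1 Section Interaction Kernels

Particles $\bar Y=(Y^0,\dots,Y^k)$ define a *section* $Z=(z,v_1,\dots,v_k)$, where $z=Y^0$ and $v_j=Y^j-Y^0$. We use $\bar Y$ and $Z$ interchangeably, and set
$$y(a)=z+\sum_{j=1}^ka_jv_j,\qquad H(\bar Y)=\int_{[0,1]^k}\nabla^2f(y(a))\,da .\tag{2}$$
The integral is $k$-dimensional, but $H(\bar Y)$ is a $d\times d$ matrix. It transforms as a quadratic form under affine changes of coordinates.

The primary kernel is a Metropolis kernel run in coordinates that turn $H(\bar Y)$, or an estimate of it, into a multiple of the identity. The auxiliary particles are held fixed while it runs. They affect its speed but not its invariant law, so a small population causes no bias.

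### 2.2 The Auxiliary Distribution

Suppose that a $D$-frame is temporarily available. In its coordinates $o=0$ and $\mathbb B\subset\mathcal C\subset D\mathbb B$.

**Placing the particles.** Let $\xi_0,\dots,\xi_k\in\mathbb R^d$ have independent entries with density $\cos^2(\pi t/2)$ on $[-1,1]$. For a small $\lambda>0$, put $F(u)=f(u)+\lambda|u|^2/2$ and
$$c=\frac{\xi_0}{2D\sqrt d},\qquad v_j=\frac{\xi_j}{\sqrt d},\qquad z=\arg\min_{u}\int_{[0,1]^k}F\Big(u+\sum_ja_jv_j\Big)da-\langle c,u\rangle .\tag{3}$$
We write $\eta^\star$ for the law of this section. Its edges are independent, and its position is chosen jointly by all the particles.

**Simulation.** Sampling from $\eta^\star$ needs a frame, which is the object we want to compute. We break this circle by lowering the level of the sublevel set gradually, as in random-walk cutting-plane methods [20]. The particles of one level provide a frame, the frame is used to place the next particles, and the old particles are then erased. Appendix A gives the pseudocode.

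## 3 Convergence Analysis

**Assumption 1.** $V\in C^3(\mathbb R^d)$, and an integer $\kappa\ge2$ is known such that $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$. Moreover $|V(0)|$, $|\nabla V(0)|$ and all third partial derivatives of $V$ are bounded by $\kappa$.

For $0<\varepsilon\le1/2$ let $b=\lceil\log_2(d\kappa/\varepsilon)\rceil$. The algorithm sees $V$ through a deterministic oracle that returns $V(x)$ to $Cb$ binary places. Every bit that it reads more than once, including any random seed, counts as memory.

**Theorem 1 (Polynomial time and linear memory).** *Under Assumption 1, Algorithm 1 uses* $\mathrm{poly}(d,b)$ *bit operations and oracle calls, and $O(db)$ bits of memory. Its output $\widehat X$ can be coupled with $X\sim\pi\propto e^{-V}$ so that*
$$\mathbb P(|\widehat X-X|>\varepsilon)\le\varepsilon .$$
*From one level to the next it keeps only eight particles, one centre and a constant number of scalars.* ♦

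Some remarks:

- The memory is a constant multiple of that needed to hold one point at this accuracy. The same bound covers all scratch space.
- Only $\log\kappa$ appears. The time remains polynomial when the condition number and the third derivatives are exponentially large in $d$.
- The bound of [1] contains a term of order $1/N$. Here the population is fixed, and the error is reduced at a cost polylogarithmic in $1/\varepsilon$.
- The degree of the polynomial is large, and we have not tried to reduce it.

**Corollary 1.** *Let $h$ be $\kappa$-Lipschitz, bounded by $1$ and given by a similar oracle. Then $\pi(h)$ can be estimated within $\tau\in(0,1)$, with probability $1-\varepsilon$, in time* $\mathrm{poly}(d,b,1/\tau)$ *and with $O(d\log(d\kappa/(\varepsilon\tau)))$ bits.* ♦

Posterior prediction is the case $h(\theta)=P(y\mid x,\theta)$. The proof of Theorem 1 has two main ingredients, which we now describe.

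### 3.1 Three Particles Determine the Geometry

**Theorem 2.** *Let $\mathcal C\subset\mathbb R^d$ be a convex body with $C^3$ boundary and covariance $\Sigma$, and define $f$ by (1) about its centroid. There are three points $\bar Y=(Y^0,Y^1,Y^2)$ such that*
$$C^{-1}d^{-3}\,\Sigma^{-1}\preceq H(\bar Y)\preceq Cd^5\,\Sigma^{-1}.$$ ♦

The lower bound comes from the random tilt. The matrix $(H+\lambda I)^{-1}$ is the derivative of the bounded map $c\mapsto z$, so it cannot be large on average.

The upper bound is the difficult half. Minimizers are attracted to sharp ridges of $f$, and a section lying along a ridge would make $H$ arbitrarily large. To exclude this we treat $c$ and $v_j$ as conjugate variables. With $M(a)=\nabla^2F(y(a))$, the Poisson bracket of the gradients at $y(a)$ and $y(a')$ is
$$(a'_j-a_j)\operatorname{tr}\big[M(a)(H+\lambda I)^{-1}M(a')\big].$$
The trace factor integrates over $a,a'$ to $\operatorname{tr}(H+\lambda I)$. An integration by parts then bounds the expectation of this quantity by a multiple of its own square root. The proof is in Appendix D.

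### 3.2 Eight Particles Make It Computable

With a frame alone we can solve (3) only to accuracy $1/\mathrm{poly}(d)$, whereas $\nabla^2f$ may vary on exponentially small scales. Also, (2) may be dominated by exponentially thin sets that plain quadrature would miss.

Theorem 3 in Appendix E resolves both problems when $k=7$. Two directions of the section give its five-dimensional slices a smooth law. Averaging over the other five directions makes the Hessian stable under perturbation. Importance sampling along one edge then finds the thin sets.

## 4 Examples

### 4.1 Independent Particles Fail on a Soft Cube

Let $V(x)=\sum_i(10|x_i|-9)_+^4$ and $\mathcal C=\{V\le1\}\subset[-1,1]^d$, with $o=0$. Theorem 2 applies to this body. Suppose instead that we draw $N\le\frac12\log_5d$ particles independently from $\pi\propto e^{-V}$, and place them as the columns of a $d\times N$ matrix.

The entries are independent, and each falls in any one of $[\frac12,1]$, $[-1,-\frac12]$ and $[-\frac14,\frac14]$ with probability at least $1/5$. So with probability at least $1-(2^N+1)e^{-\sqrt d}$, every sign pattern occurs in a row whose entries have magnitude at least $\frac12$, and some row $i$ has all entries of magnitude at most $\frac14$.

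On this event every $u$ in the span of the particles satisfies $|u_i|\le\|u\|_\infty/2$. Near any such $u\neq0$ the gauge does not depend on the $i$-th coordinate. Since also $\nabla^2f(0)=0$, the $i$-th column of $H(\bar Y)$ vanishes. Thus a population that is close to independent, as under propagation of chaos, cannot replace (3).

### 4.2 Bayesian Logistic Regression

Take $V(\theta)=\sum_{i\le n}\log(1+e^{-y_i\langle x_i,\theta\rangle})+|\theta|^2/(2\sigma^2)$ with $y_i=\pm1$. Assumption 1 holds with $\kappa$ polynomial in $n$, $\max_i|x_i|$, $\sigma$ and $1/\sigma$. An oracle call is one pass over the data. Theorem 1 samples this posterior with $O(d)$ stored numbers and poly$(d,b)$ passes, however collinear or badly scaled the features are.

## 5 Conclusion

For smooth log-concave targets, a population of constant size can remove the polynomial dependence on conditioning. The auxiliary distribution that achieves this is a joint law on the whole population, given by a tilted convex program.

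**Limitations.** This is a complexity result, and we make no claim of practical speed. The algorithm needs evaluations of $V$ accurate to $O(b)$ bits, so it does not cover minibatch noise. It also does not cover multimodal targets, or nonsmooth potentials given as black boxes. In particular it does not settle the nonsmooth question of [11].

## References

[1] J. Vuckovic. Nonlinear MCMC for Bayesian machine learning. NeurIPS, 2022. arXiv:2202.05621.

[2] C. Andrieu, A. Jasra, A. Doucet, P. Del Moral. On nonlinear Markov chain Monte Carlo. *Bernoulli*, 2011.

[3] R. Dwivedi, Y. Chen, M. Wainwright, B. Yu. Log-concave sampling: Metropolis–Hastings algorithms are fast. *JMLR*, 2019.

[4] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

[5] Y. Kook, S. Vempala. Faster logconcave sampling from a cold start in high dimension. arXiv:2505.01937.

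[6] Y. P. Liu, R. Peng, A. Stepin, C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.

[7] J. Goodman, J. Weare. Ensemble samplers with affine invariance. *Commun. Appl. Math. Comput. Sci.*, 2010.

[8] A. Garbuno-Inigo, N. Nüsken, S. Reich. Affine invariant interacting Langevin dynamics for Bayesian inference. *SIAM J. Appl. Dyn. Syst.*, 2020.

[9] B. Leimkuhler, C. Matthews, J. Weare. Ensemble preconditioning for Markov chain Monte Carlo simulation. *Stat. Comput.*, 2018.

[10] M. Girolami, B. Calderhead. Riemann manifold Langevin and Hamiltonian Monte Carlo methods. *JRSS B*, 2011.

[11] B. Woodworth, N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. COLT, 2019.

[12] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[13] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827.

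[14] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.

[15] J. Yu, M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.

[16] D. Wiedemann. Solving sparse linear equations over finite fields. *IEEE Trans. Inf. Theory*, 1986.

[17] Y. Liu, H.-A. Nguyen, J. Yang. Numerical linear algebra in linear space. arXiv:2507.02433.

[18] R. Coifman, P.-L. Lions, Y. Meyer, S. Semmes. Compensated compactness and Hardy spaces. *J. Math. Pures Appl.*, 1993.

[19] F. Golse, P.-L. Lions, B. Perthame, R. Sentis. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*, 1988.

[20] D. Bertsimas, S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.

[21] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.

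[22] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms*, 1993.

[23] N. Nisan, D. Zuckerman. Randomness is linear in space. *J. Comput. Syst. Sci.*, 1996.

[24] D. Applegate, R. Kannan. Sampling and integration of near log-concave functions. STOC, 1991.

[25] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

## Appendix A. Pseudocode & Implementation

A *word* is a binary rational with $O(b)$ digits. *Word accuracy* means error $2^{-C'b}$, where the absolute constant $C'$ may be chosen as large as needed. A computation is *within budget* if it takes poly$(d,b)$ time and $O(db)$ bits.

A matrix is *implicit* if its entries are words that a deterministic routine computes within budget, from stored data and oracle calls. Such routines can be nested to any constant depth within budget.

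### A.1 Simulation Algorithm

Let $R_0=10d\kappa^2$ and
$$U(x)=V(x)+(|x|^2-R_0^2)_+^4,\qquad \mathcal C_\ell=\{U\le\ell\}.$$
The added term makes the highest sublevel set nearly round. Put $D=12d$ and $k=7$. The parameters $\lambda,\rho,\Gamma$ and the quadrature $\widehat H$, with its seed $(\omega,\omega')$, are defined in Appendix E.1.

**Algorithm 1.** Start with $\ell=R_0^8$, $o=0$ and $T=R_0I$. Repeat:

1. *Refine.* Use $(o,T)$ and Lemma 4 to obtain a $D$-frame $(o',T')$ for $\mathcal C_\ell$.
2. *Check the level.* Compute $\hat\sigma\in[0.9\sigma,\sigma]$, where $\sigma=\ell-U(o')$. If $\hat\sigma\le1$, leave the loop.
3. *Interact.* Define $f$ from $\mathcal C_\ell$ and $o'$. In the coordinates of $(o',T')$, solve (3) approximately and add Gaussian noise of standard deviation $\rho$ to every entry of the section. Store the resulting particles $\bar Y$ in the *original* coordinates, with a fresh seed $(\omega,\omega')$. Repeat this step until
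$$\tfrac\lambda4I\prec T'^\top\widehat H(\bar Y)\,T'\prec\Gamma I.\tag{4}$$
4. *Forget.* Erase all the data defining $T$ and $T'$. Let $LL^\top=\widehat H(\bar Y)$ be the Cholesky factorization, and set $o\leftarrow o'$, $T\leftarrow\frac{\sqrt\lambda}5L^{-\top}$ and $\ell\leftarrow\ell-\hat\sigma/2$. The implicit matrix $T$ keeps a copy of the old level.

Finally, apply Lemma 3 to the epigraph of $V$ in the frame $(o',T')$, as described in Appendix E.3.

### A.2 Linear-Memory Primitives

The first lemma is standard. Faster versions are in [16, 17].

**Lemma 1.** *Every minor of an implicit $d\times d$ matrix $Q$ can be computed exactly within budget. Hence positive definiteness of a symmetric $Q$ can be tested within budget. If $\|Q^{-1}\|\le2^{O(b)}$, then $Q^{-1}$ is implicit up to word accuracy, and so is the Cholesky factor when $Q\succ0$.*

*Proof.* Scale the submatrix to have integer entries. Its determinant has $O(db)$ bits, so it is determined by its residues modulo the primes in $(d,Cdb]$. Modulo one prime, the traces of the first $d$ powers are computed by repeated matrix–vector products, with $O(d)$ residues stored. Newton's identities give the determinant from these traces. Combine the primes one at a time by the Chinese remainder theorem.

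The remaining claims follow from Sylvester's criterion, Cramer's rule, and the formula $L_{ij}=\det Q[\{1,\dots,j-1,i\},\{1,\dots,j\}]/\sqrt{\delta_{j-1}\delta_j}$ for $i\ge j$. Here $\delta_j$ is the $j$-th leading minor and $\delta_0=1$. ∎

**Lemma 2.** *Suppose $\mathcal C_\ell\subset2R_0\mathbb B$ and $\ell-U(o)\ge2^{-O(b)}$. The derivatives of (1) of orders one to three are bounded by $2^{O(b)}$. At points of norm $2^{O(b)}$, the values of $p$ and $f$ and the entries of $\nabla f$ and $\nabla^2f$ are computable to word accuracy within budget.*

*Proof.* The derivatives of $U$ up to order three are $2^{O(b)}$ on $2R_0\mathbb B$. Hence $o$ is at distance at least $2^{-O(b)}$ from $\partial\mathcal C_\ell$. At a boundary point $x$, convexity gives $\langle\nabla U(x),x-o\rangle\ge\ell-U(o)$. Implicit differentiation of $U(o+(x-o)/p(x))=\ell$ therefore bounds the first three derivatives of $p$ on the boundary by $2^{O(b)}$. Homogeneity extends this to global bounds for $f$.

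The gauge is found by bisection on a ray from $o$. By convexity, a small error $\delta$ in $U$ causes a relative error $O(\delta/(\ell-U(o)))$ in $p$. Finite differences then give $\nabla f$ and $\nabla^2f$. ∎

## Appendix B. Linear MCMC in a Given Frame

We use four known results.

- **(F1)** [21] A convex body in $\mathbb R^d$ with centroid $0$ and covariance $I$ lies between $\mathbb B$ and $(d+1)\mathbb B$.
- **(F2)** [21, 4] Let $\nu$ be log-concave with mean $\bar u$, and let $E_1,E_2$ be at distance $t$. The complement of $E_1\cup E_2$ has measure at least $t\ln2\cdot\nu(E_1)\nu(E_2)/\mathbb E_\nu|u-\bar u|$.
- **(F3)** [22] Start a lazy reversible chain of conductance $\Phi$ from a density at most $M_0$ with respect to its invariant law. After $n$ steps, the error on every set is at most $\sqrt{M_0}(1-\Phi^2/2)^n$.
- **(F4)** [23] There is a generator, computable in space $O(S)$ and time poly$(S)$, that stretches $O(S)$ bits to any fixed polynomial number of bits. It fools read-once branching programs of width $2^S$ with error $2^{-\sqrt S}$.

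**Lemma 3.** *Let $n\le d+1$, $G\le\mathrm{poly}(d,b)$ and $\delta=2^{-O(b)}$. Let $\mathbb B\subset\mathcal K\subset G\mathbb B$ be a convex body in $\mathbb R^n$ whose gauge $p$ is computable to word accuracy within budget, and let $|\theta|\le G$. Within budget we can output a point that, under a suitable coupling and with probability $1-\delta$, is within $\delta$ of a draw from the density proportional to $e^{-\langle\theta,u\rangle}\mathbf 1_{\mathcal K}(u)$.*

*Proof.* As in [24], we replace the constraint by a penalty. Put $\beta=n+G^2$ and
$$W(u)=\langle\theta,u\rangle+2\beta(p(u)-1)_+,\qquad\nu\propto e^{-W}.$$
On the ray through $y\in\partial\mathcal K$ the radial density is $\psi(t)=t^{n-1}e^{-W(ty)}$. Its logarithmic derivative is at most $-\beta$ for $t>1$ and at most $2\beta$ on $[\frac12,1]$. So its mass beyond $1$ is at most $\psi(1)/\beta$, and its mass below $1$ is at least $\psi(1)/(2e\beta)$. Hence $\nu(\mathcal K)\ge1/7$, and it suffices to sample $\nu$ a total of $O(b)$ times and keep the first point in $\mathcal K$.

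The function $W$ is convex and $3\beta$-Lipschitz, and $|u|/G-2\beta\le W(u)\le3\beta|u|$. These bounds give $\mathbb E_\nu|u|\le\mathrm{poly}(n,G)$. They also show that the uniform law on $[-1,1]^n$, our starting law, has density at most $e^{\mathrm{poly}(n,G)}$ with respect to $\nu$.

Let $P$ be the Metropolis kernel with increments uniform on $[-h,h]^n$, where $h=1/(30\beta\sqrt n)$. Every proposal is accepted with probability at least $0.9$. So if $|u-u'|\le h/\sqrt n$, then $P(u,\cdot)$ and $P(u',\cdot)$ differ by at most $0.7$ on every set.

Given a set $E$, let $E_1\subset E$ and $E_2\subset E^c$ consist of the points that cross to the other side with probability below $0.1$. These sets are at distance at least $h/\sqrt n$. Either one of them has less than half the mass of its side, or (F2) bounds the mass outside $E_1\cup E_2$ from below. In both cases the flow out of $E$ is at least $\min(\nu(E),\nu(E^c))/\mathrm{poly}(n,G)$. By (F3), poly$(d,b)$ lazy steps suffice.

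Finally, run the same chain with all random numbers and evaluations truncated to word accuracy. While its decisions agree with those of the exact chain, position errors only add. Each decision differs with probability at most poly$(d,b)2^{-C'b}$. This includes the final membership test, since the shell $|p-1|\le t$ has $\nu$-measure $O(\beta t)$ for small $t$. ∎

The next lemma turns any polynomial frame into a $12d$-frame. This prevents the quality of the frames from deteriorating from level to level.

**Lemma 4.** *In the setting of Lemma 2, let $(o,T)$ be a* poly$(d)$*-frame for $\mathcal C_\ell$ with $T$ implicit, and let $\delta=2^{-O(b)}$. Within budget, and with probability $1-\delta$, we obtain a $12d$-frame $(o',T')$ with $T'$ implicit.*

*Proof.* Work in the coordinates of $(o,T)$, and let $\bar u,\Sigma$ be the centroid and covariance of the body. By (F1), $\Sigma\succeq(d+1)^{-2}I$. Put $\tau=1/(100(d+1)^3)$.

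Using Lemma 3 and Hoeffding's inequality, compute and store $\hat u$ within $\tau$ of $\bar u$ in each coordinate. Then $|\Sigma^{-1/2}(\hat u-\bar u)|\le\frac12$. The second-moment matrix $\Sigma_0$ about $\hat u$ satisfies $\Sigma\preceq\Sigma_0\preceq\frac54\Sigma$.

Let $\widehat\Sigma$ be the empirical version of $\Sigma_0$ from poly$(d)$ runs of Lemma 3. Take enough runs that each entry has error above $\tau$ with probability at most $1/(8d^2)$. For a fixed entry, this event is decided by a branching program that reads the random bits once and has $S=Cdb$ bits of state. The deterministic oracle is absorbed into its transitions.

Now draw the random bits from the generator (F4). With probability at least $3/4$ over the seed, all entries of $\widehat\Sigma$ are within $\tau$. The seed has $O(db)$ bits, so storing it makes $\widehat\Sigma$ implicit.

To test a seed, compare each entry in turn with a fresh Hoeffding estimate of accuracy $\tau$, and accept if all differences are at most $2\tau$. Except with probability $\delta$, one of $O(b)$ seeds is accepted and its entries are within $3\tau$. In that case $\frac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma$.

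Let $LL^\top=\widehat\Sigma$, and put $o'=o+T\hat u$ and $T'=TL/3$. By (F1) this is a $12d$-frame, because $\sqrt2/3<\frac12$ and $3\sqrt2(d+\frac32)<12d$. The slack in these inequalities absorbs rounding. ∎

## Appendix C. Notation & Assumptions

In Appendices D, E.1 and E.2 we assume only the following. It holds for (1) in the coordinates of a $D$-frame.

**Assumption 2.** $f$ is convex and $C^3$ with bounded second and third derivatives. For some $D\ge1$ it satisfies $|\nabla f|\le1$ and $|u|/D\le f(u)\le1+|u|$.

No estimate will depend on the size of the second or third derivatives.

Let $2\le k\le7$ and $0<\lambda\le1/D$, and draw $Z$ by (3). Integrals in $a$ are over $[0,1]^k$. Write
$$g(a)=\nabla F(y(a)),\qquad M(a)=\nabla^2F(y(a)),\qquad A=\int M(a)\,da=H(Z)+\lambda I,$$
$$R=A^{-1},\qquad B_j=\int a_jM(a)\,da,\qquad N_j(a)=a_jI-RB_j .$$

We have $|v_j|\le1$ and $|c|\le1/(2D)$. The objective in (3) is at most $C$ at $u=0$, and it is at least $|u|/(2D)-k$ everywhere. Therefore
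$$|z|\le CD,\qquad|g(a)|\le C.\tag{5}$$

The minimizer solves $\int g(a)\,da=c$. By the implicit function theorem it is a $C^2$ function of $(c,v_1,\dots,v_k)$, and
$$\partial_cz=R,\qquad\partial_{v_j}z=-RB_j,\qquad\partial_cg(a)=M(a)R,\qquad\partial_{v_j}g(a)=M(a)N_j(a).\tag{6}$$

Let $w$ be the joint density of $(c,v_1,\dots,v_k)$. It is $C^1$ and compactly supported. Its scores are $s_0=\nabla_c\log w$, which depends only on $c$, and $s_j=\nabla_{v_j}\log w$, which depends only on $v_j$. The density $\cos^2(\pi t/2)$ has finite Fisher information, so
$$\mathbb E|s_0|^2\le CD^2d^2,\qquad\mathbb E|s_j|^2\le Cd^2.\tag{7}$$

## Appendix D. The Section Estimate

### D.1 Statement of Results

Define
$$\zeta_j(a)=M(a)\big[N_j(a)s_0-Rs_j\big],\qquad\zeta(a)=\sum_{j=1}^k\mathbb E|\zeta_j(a)|.$$

**Lemma 5 (Bracket identity).** *Let $\phi(z,v_1,\dots,v_k)$ be a $C^1$ function with partial gradients $\phi_z$ and $\phi_{v_j}$. For every $a$ and $j$,*
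$$\mathbb E\big[M(a)R\,(\phi_{v_j}-a_j\phi_z)\big]=\mathbb E\big[\phi\,\zeta_j(a)\big].$$

**Proposition 1.** *With constants independent of $\lambda$,*
$$\mathbb E\operatorname{tr}R\le C_0D^2d,\qquad\mathbb E\operatorname{tr}A\le CD^2d^3,\qquad\int\zeta(a)\,da\le CD^2d^3 .$$
*Moreover, for $a\ne a'$,*
$$\big|\mathbb E\operatorname{tr}[M(a)RM(a')]\big|\le\frac{C\,\zeta(a)}{|a-a'|}.\tag{8}$$

Here $C_0\ge1$ is an absolute constant.

### D.2 Proofs

*Proof of Lemma 5.* Let $\tilde\phi$ be $\phi$ regarded as a function of $(c,v_1,\dots,v_k)$. By (6),
$$\nabla_c\tilde\phi=R\phi_z,\qquad\nabla_{v_j}\tilde\phi=\phi_{v_j}-B_jR\phi_z .$$
The Poisson bracket of $g(a)$ and $\tilde\phi$ in the variables $(c,v_j)$ is therefore
$$\begin{aligned}\partial_cg(a)\,\nabla_{v_j}\tilde\phi-\partial_{v_j}g(a)\,\nabla_c\tilde\phi&=M(a)\big[R\phi_{v_j}-RB_jR\phi_z-(a_jI-RB_j)R\phi_z\big]\\&=M(a)R\,(\phi_{v_j}-a_j\phi_z).\end{aligned}$$
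Integrate the left side against $w$, and move the derivatives off $\tilde\phi$. The two terms containing mixed second derivatives of $g(a)$ cancel. What remains is
$$\int\tilde\phi\,\big[\partial_{v_j}g(a)\nabla_cw-\partial_cg(a)\nabla_{v_j}w\big]=\mathbb E[\phi\,\zeta_j(a)].\qquad∎$$

*Proof of Proposition 1.* We have $\operatorname{tr}R=\operatorname{div}_cz$. Integration by parts in $c$, with (5) and (7), gives
$$\mathbb E[\operatorname{tr}R\mid v_1,\dots,v_k]=-\mathbb E[\langle z,s_0\rangle\mid v_1,\dots,v_k]\le C_0D^2d.\tag{9}$$

Since $\int MN_j\,da=0$, the positive semidefinite matrix $P_j=\int N_j^\top MN_j\,da$ equals $\int a_jMN_j\,da$. By (6), this is the derivative in $v_j$ of the bounded vector $\int a_jg(a)\,da$. Integration by parts in $v_j$ gives
$$\mathbb E[\operatorname{tr}P_j\mid c]\le Cd.\tag{10}$$

For $M\succeq0$ we have $|Mx|^2\le\operatorname{tr}M\cdot x^\top Mx$. Hence, by Cauchy–Schwarz in $a$,
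$$\int|\zeta_j(a)|\,da\le(\operatorname{tr}A)^{1/2}\big(s_0^\top P_js_0+s_j^\top Rs_j\big)^{1/2}.$$
The cross term vanishes, again because $\int MN_j\,da=0$. Condition on $c$ in the first summand and on the edges in the second. By (7), (9) and (10), each has expectation at most $CD^2d^3$. Thus
$$\int\zeta(a)\,da\le CDd^{3/2}\,(\mathbb E\operatorname{tr}A)^{1/2}.\tag{11}$$

Now apply Lemma 5 with $\phi$ equal to the $l$-th coordinate of $g(a')$. Then $\phi_{v_j}-a_j\phi_z$ is $(a'_j-a_j)$ times the $l$-th column of $M(a')$. Take the $l$-th coordinate of the identity and sum over $l$:
$$(a'_j-a_j)\,\mathbb E\operatorname{tr}[M(a)RM(a')]=\mathbb E\langle g(a'),\zeta_j(a)\rangle .$$
Choosing the $j$ that maximizes $|a_j'-a_j|$ and using (5) proves (8).

The function $a'\mapsto|a-a'|^{-1}$ has a bounded integral because $k\ge2$. Since $ARA=A$, integrating (8) and using (11) gives
$$\mathbb E\operatorname{tr}A\le C\int\zeta(a)\,da\le CDd^{3/2}\,(\mathbb E\operatorname{tr}A)^{1/2}.$$
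The left side is finite, as $A$ is continuous on the compact support of $w$. So $\mathbb E\operatorname{tr}A\le CD^2d^3$, and (11) gives the bound on $\int\zeta$. ∎

From now on we fix $\lambda=1/(400C_0D^2d)$. By Markov's inequality,
$$\mathbb P\big(4\lambda I\preceq A\preceq CD^2d^3I\big)\ge0.98.\tag{12}$$

*Proof of Theorem 2.* The statement is affine invariant, so assume that the centroid is $0$ and $\Sigma=I$. By (F1), Assumption 2 holds with $D=d+1$. Apply (12) with $k=2$, and recall that $H=A-\lambda I$. ∎

## Appendix E. Robustness and the Main Results

### E.1 Statement of Results

Let $k=7$ and $D=12d$. We first define the quadrature. Write $a=(\bar a,s)$ with $\bar a\in[0,1]^6$, and put
$$q(a)=1+v_7^\top\nabla^2f(y(a))\,v_7,$$
$$J(\bar a,s)=\int_0^sq(\bar a,s')\,ds'=s+\big\langle v_7,\nabla f(y(\bar a,s))-\nabla f(y(\bar a,0))\big\rangle .$$
The second expression lets us evaluate $J$ without integrating. For $\omega=(\bar a,t)\in[0,1)^7$, let $s$ solve $J(\bar a,s)=tJ(\bar a,1)$, and set
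$$\Theta(\omega)=\frac{J(\bar a,1)}{q(\bar a,s)}\nabla^2f(y(\bar a,s)).$$
For uniform $\omega$, the point $s$ has density $q(\bar a,\cdot)/J(\bar a,1)$ given $\bar a$. Hence $\mathbb E\,\Theta(\omega)=H(Z)$.

With $\omega,\omega'$ independent and uniform on $[0,1)^7$, define
$$\widehat H(Z)=\frac1m\sum_{i=1}^m\Theta(\omega+i\omega'\bmod1).$$
The $m$ arguments are uniform and pairwise independent. Like $H$, the matrix $\widehat H$ transforms as a quadratic form, so it can be evaluated in any coordinates.

**Theorem 3.** *There are $\rho\ge1/\mathrm{poly}(d)$ and $m,\Gamma\le\mathrm{poly}(d)$ such that the following holds under Assumption 2. Let $Z\sim\eta^\star$, and let $\widehat Z$ be any random section with $\mathbb P(|\widehat Z-Z|>\rho/100)\le0.01$. Let $\Xi$ be standard Gaussian in $\mathbb R^{8d}$, with $(Z,\widehat Z)$, $\Xi$, $\omega$ and $\omega'$ independent. Then with probability at least $3/4$,*
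$$\tfrac\lambda2I\preceq\widehat H(\widehat Z+\rho\Xi)\preceq\tfrac\Gamma2I .$$ ♦

For the proof, split $a=(\alpha,\beta)\in[0,1]^2\times[0,1]^5$, with $\beta$ indexed by $3,\dots,7$. The *slice* of $Z$ at $\alpha$ is
$$S_\alpha=(z+\alpha_1v_1+\alpha_2v_2,\ v_3,\dots,v_7)\in\mathbb R^{6d}.$$
For $S=(u,v_3,\dots,v_7)$ let $\mathcal H(S)=\int\nabla^2f(u+\sum_j\beta_jv_j)\,d\beta$. Thus $H(Z)=\int\mathcal H(S_\alpha)\,d\alpha$.

**Lemma 6 (Slices have a smooth law).** *There is a function $\chi$ with $\int\chi(\alpha)\,d\alpha\le\mathrm{poly}(d)$ such that, for all $h\in\mathbb R^{6d}$,*
$$\|\mathrm{Law}(S_\alpha+h)-\mathrm{Law}(S_\alpha)\|_{tv}\le\chi(\alpha)|h| .$$

**Lemma 7 (Slice averages are regular).** *Let $\Xi'$ be standard Gaussian in $\mathbb R^{6d}$. For all $S,h\in\mathbb R^{6d}$ and $r>0$,*
$$\mathbb E\|\mathcal H(S+r\Xi'+h)-\mathcal H(S+r\Xi')\|\le Cd^{3/2}r^{-2}|h| .$$

### E.2 Proofs

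*Proof of Lemma 6.* Fix $\alpha'$ and a $C^1$ function $\varphi$ on $\mathbb R^{6d}$ with $|\varphi|\le1$. Apply Lemma 5 to $\phi=\varphi(S_{\alpha'})$ at the point $a=(\alpha,\beta)$. Here
$$\phi_{v_j}-a_j\phi_z=\begin{cases}(\alpha'_j-\alpha_j)\,\varphi_u,&j\le2,\\ \varphi_{v_j}-\beta_j\,\varphi_u,&j\ge3.\end{cases}$$
The first case gives $|\mathbb E[M(a)R\varphi_u]|\le C\zeta(a)/|\alpha-\alpha'|$. The second then gives the same bound for each $\varphi_{v_j}$.

Integrate over $a$. Since $\int M(a)R\,da=I$,
$$|\mathbb E\nabla\varphi(S_{\alpha'})|\le\chi(\alpha'):=C\int\frac{\zeta(a)}{|\alpha-\alpha'|}\,da .$$
Applying this to $\varphi(\cdot+th)$ and integrating over $t\in[0,1]$ gives the total variation bound. As $\alpha'$ is two-dimensional, $\int\chi\le C\int\zeta$, and Proposition 1 finishes the proof. ∎

*Proof of Lemma 7.* Let $y_\beta$ be the point with parameter $\beta$ on the slice $S+r\Xi'$. Each of the $6d^3$ entries of $\nabla\mathcal H(S+r\Xi')$ has the form $\int e(\beta)\,\partial_i\partial_j\partial_lf(y_\beta)\,d\beta$ with $|e|\le1$. Its second moment is at most
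$$\iint\big|\mathbb E[\partial_i\partial_j\partial_lf(y_\beta)\;\partial_i\partial_j\partial_lf(y_{\beta'})]\big|\,d\beta\,d\beta'.$$

The pair $(y_\beta,y_{\beta'})$ is Gaussian. In each coordinate its covariance is $r^2$ times the Gram matrix of $(1,\beta)$ and $(1,\beta')$. That matrix has determinant at least $|\beta-\beta'|^2$ and trace at most $12$. So the covariance of the pair is at least $r^2|\beta-\beta'|^2I/12$.

Move $\partial_i\partial_j$ from each factor onto the Gaussian density. A fourth partial derivative of a Gaussian density with covariance at least $t^2I$ has $L^1$ norm at most $Ct^{-4}$. Since $|\partial_lf|\le1$, the integrand is at most $Cr^{-4}|\beta-\beta'|^{-4}$, which is integrable in dimension five.

Hence the Euclidean norm of $\nabla\mathcal H(S+r\Xi')$ has expectation at most $Cd^{3/2}r^{-2}$ for every $S$. Integrate along the segment from $S$ to $S+h$. ∎

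*Proof of Theorem 3.* Gaussians with covariance $\rho^2I$ and means within $\rho/100$ can be coupled to agree with probability at least $0.99$. At a cost of $0.02$ we may therefore replace $\widehat Z+\rho\Xi$ by $Z'=Z+\rho\Xi$.

*Step 1: few slices are disturbed by the noise.* The slice of $Z'$ at $\alpha$ is $S_\alpha+\rho\Xi_\alpha$, where $\Xi_\alpha$ is independent of $Z$ and $\mathbb E|\Xi_\alpha|\le C\sqrt d$. Let
$$\mathcal B=\{\alpha:\|\mathcal H(S_\alpha+\rho\Xi_\alpha)-\mathcal H(S_\alpha)\|>\lambda\}.$$
By Lemma 6, replacing $S_\alpha$ by $S_\alpha+r\Xi'$, with $\Xi'$ independent, changes the probability of this event by at most $C\sqrt d\,r\chi(\alpha)$. After the replacement, Lemma 7 and Markov's inequality bound the probability by $Cd^2\rho/(r^2\lambda)$. Take $r=\rho^{1/3}$ and integrate over $\alpha$. The area of $\mathcal B$ satisfies
$$\mathbb E|\mathcal B|\le\mathrm{poly}(d)\,\rho^{1/3}.\tag{13}$$

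*Step 2: those slices carry little curvature.* Let $A_\alpha=\int M(\alpha,\beta)\,d\beta=\mathcal H(S_\alpha)+\lambda I$. Integrating (8) over pairs of points in the same slice gives
$$\mathbb E\int\operatorname{tr}(A_\alpha RA_\alpha)\,d\alpha\le C\int\zeta(a)\,da\le\mathrm{poly}(d).$$
Since $R\succeq I/\|A\|$, we have $\|A_\alpha\|^2\le\|A\|\operatorname{tr}(A_\alpha RA_\alpha)$. Combine these bounds with (12), (13) and Markov's inequality. With probability at least $0.95$, we get $A\succeq4\lambda I$ and
$$\Big\|\int_{\mathcal B}A_\alpha\,d\alpha\Big\|\le|\mathcal B|^{1/2}\Big(\int\|A_\alpha\|^2d\alpha\Big)^{1/2}\le\mathrm{poly}(d)\,\rho^{1/6}.$$
Fix $\rho\le1/(100\sqrt d)$, inverse polynomial in $d$, so that the right side is at most $\lambda$. Every slice average is positive semidefinite. So on this event
$$H(Z')\succeq\int_{\mathcal B^c}(A_\alpha-2\lambda I)\,d\alpha\succeq A-3\lambda I\succeq\lambda I.\tag{14}$$

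*Step 3: quadrature.* In this step $y$, $v_7$, $q$ and $J$ refer to $Z'$, and $M'(a)=\nabla^2f(y(a))$. Given $Z$, the point $y(a)$ is an isotropic Gaussian with variance at least $\rho^2$. Integration by parts gives $\mathbb E\operatorname{tr}M'(a)\le\sqrt d/\rho$. Since $\widehat H$ is unbiased, the upper bound holds with probability at least $0.99$ for $\Gamma=200\sqrt d/\rho$.

For the lower bound, take a threshold $\Lambda$ and call $a$ *heavy* if $\operatorname{tr}M'(a)>\Lambda q(a)$. If $a$ is heavy and $n$ is a top unit eigenvector of $M'(a)$, then $\langle n,v_7\rangle^2\le d/\Lambda$. Given $Z$ and $y(a)$, the vector $n$ is fixed, and $v_7$ is Gaussian with covariance
$$\rho^2\Big(1-\frac{a_7^2}{1+|a|^2}\Big)I\succeq\frac{\rho^2}2I .$$
So the conditional probability that $a$ is heavy is at most $C\rho^{-1}\sqrt{d/\Lambda}$. It follows that
$$\mathbb E\int_{\text{heavy}}\operatorname{tr}M'(a)\,da\le\frac{Cd}{\rho^2\sqrt\Lambda}.$$
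Fix $\Lambda=\mathrm{poly}(d)$ so that this integral is at most $\lambda/4$ with probability at least $0.99$.

Delete from $\widehat H$ the terms sampled at heavy points, which can only decrease it. Given $Z'$, the remaining sum has mean $H(Z')-\int_{\text{heavy}}M'(a)\,da$. On the events above, (14) shows that this mean is at least $\frac34\lambda I$.

With probability at least $0.99$ we have $|v_7|\le2$. Then $J(\bar a,1)\le5$, and each remaining term $\Theta$ has trace at most $5\Lambda$. By pairwise independence, the mean squared Frobenius error of the average is at most $25\Lambda^2/m$. For a suitable $m=\mathrm{poly}(d)$, the error is at most $\lambda/4$ with probability at least $0.99$. The failure probabilities sum to less than $1/4$. ∎

### E.3 Proof of the Main Results (Theorem 1 & Corollary 1)

*Proof of Theorem 1.* Let $x^*$ minimize $V$. Since $|x^*|\le\kappa^2$, it also minimizes $U$. Put $\gamma=\ell-V(x^*)$ and $\Delta=6D\sqrt{\Gamma/\lambda}\le\mathrm{poly}(d)$. We show that, outside a small failure event, every pass through the loop starts with
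$$\gamma\ge\tfrac12,\qquad\mathcal C_\ell\subset2R_0\mathbb B,\qquad(o,T)\text{ a }\Delta\text{-frame for }\mathcal C_\ell .\tag{15}$$

*Initialization.* On $2R_0\mathbb B$ we have $|V|\le5\kappa R_0^2\le R_0^4$. For $\ell=R_0^8$ this gives $R_0\mathbb B\subset\mathcal C_\ell\subset2R_0\mathbb B$, so (15) holds.

*Consequences of (15).* Let $(o_1,T_1)$ be any $\Delta_1$-frame for $\mathcal C_\ell$. The point $o_1+(o_1-x^*)/\Delta_1$ lies in $\mathcal C_\ell$, so by convexity
$$\frac\gamma{\Delta_1+1}\le\ell-U(o_1)\le\gamma .\tag{16}$$
Also $\mathcal C_\ell$ contains $x^*+\kappa^{-1/2}\mathbb B$, which gives $\|T_1^{-1}\|\le\Delta_1\sqrt\kappa$, while $\|T_1\|\le2R_0$. Thus Lemmas 1–4 apply, with word lengths that do not grow from one pass to the next.

*The interaction step.* In the coordinates of $(o',T')$, the function $f$ satisfies Assumption 2. The objective in (3) is $\lambda$-strongly convex, and its minimizer lies in a ball of radius $CD$. On that ball, $\nabla F(u+\sum_ja_jv_j)-c$ with uniform $a$ is a bounded unbiased estimate of the gradient.

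After $n$ steps, averaged projected stochastic gradient descent has expected excess value at most $CD/\sqrt n$ [25]. Rounding the data and iterates adds at most poly$(d,n)2^{-C'b}$ to this bound. So poly$(d)$ steps, using a constant number of vectors, give the accuracy required in Theorem 3.

By Lemma 2 and $\partial_sJ\ge1$, the matrix $\Theta$ is $2^{O(b)}$-Lipschitz in $\omega$ and in the particles, on particles of norm $2^{O(b)}$. It is computable by bisection in $s$. Hence rounding the particles and the seed changes $\widehat H$ only within word accuracy. The exception is a coordinate of some $\omega+i\omega'$ that lies within rounding error of an integer, which has negligible probability.

We define the implicit matrix $\widehat H(\bar Y)$ to be the symmetrized output of this finite-precision routine. By Theorem 3, each attempt passes (4) with probability at least $1/2$. The test is performed exactly, using Lemma 1.

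*The next level.* By (4),
$$\tfrac{\sqrt\lambda}2L^{-\top}\mathbb B\subset T'\mathbb B\subset\mathcal C_\ell-o'\subset D\sqrt\Gamma\,L^{-\top}\mathbb B .$$
The new level $\ell'$ is at least $(\ell+U(o'))/2$. By convexity,
$$\tfrac12(\mathcal C_\ell-o')\subset\mathcal C_{\ell'}-o'\subset\mathcal C_\ell-o' .$$
So the new pair $(o,T)$ is a $\Delta$-frame, with room for rounding.

Because the loop did not stop, $\gamma\ge\hat\sigma>1$. By (16), the new gap satisfies
$$\tfrac12<\tfrac\gamma2\le\gamma'\le\Big(1-\frac{0.45}{D+1}\Big)\gamma .$$
This proves (15). It also shows that the loop stops after $O(db)$ passes. At that point $\frac12\le\gamma\le2(D+1)$.

*The final sample.* Now $\{V\le\ell\}\subset x^*+\sqrt{2\kappa\gamma}\,\mathbb B\subset R_0\mathbb B$, so $\mathcal C_\ell=\{V\le\ell\}$. Put $s_*=C(d+b)$ and
$$\mathcal K=\{(u,s)\in\mathbb R^{d+1}:\ V(o'+T'u)\le\ell+1+s,\ \ s\le s_*\}.$$
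This body contains the unit ball. It lies in a ball of radius poly$(d,b)$, because $s\ge-\gamma-1$ on $\mathcal K$, and because for $t\ge\gamma$ convexity gives
$$\{V\le V(x^*)+t\}\subset x^*+\tfrac t\gamma(\mathcal C_\ell-x^*).$$
Its gauge is computed by bisection as in Lemma 2. Apply Lemma 3 with density proportional to $e^{-s}$, and output $\widehat X=o'+T'u$.

Without the constraint $s\le s_*$, an exact draw would give $o'+T'u\sim\pi$. Under that law, $t=\gamma+1+s$ has density proportional to $e^{-t}\operatorname{vol}\{V\le V(x^*)+t\}$. This volume divided by $t^d$ is nonincreasing, so $t$ is stochastically dominated by a Gamma$(d+1)$ variable. The constraint therefore removes probability at most $\varepsilon/4$.

Choose $\delta=2^{-O(b)}$ small enough in Lemmas 3 and 4, and allow $Cb$ attempts in each interaction step. A union bound over the $O(db)$ passes then gives the stated coupling. The algorithm aborts if it exceeds its budget, which happens only on the failure events already counted.

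*Resources.* The new matrix $T$ depends only on $\bar Y$, $o'$, the old level and $(\omega,\omega')$. It does not call any earlier frame. So the depth to which implicit matrices are nested is an absolute constant, and each pass runs within budget. ∎

*Proof of Corollary 1.* Let $n=\lceil C\tau^{-2}\log(2/\varepsilon)\rceil$. Run Algorithm 1 independently $n$ times with accuracy $\varepsilon\tau/(Cn\kappa)$, and keep a running sum of the values of $h$. With probability at least $1-\varepsilon/2$, every output is within $\tau/(4\kappa)$ of its coupled exact draw. Hoeffding's inequality for the exact draws completes the proof. ∎
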